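# The Price of Virtual Partitions in Worst Likely Assignment Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual partition filters make worst likely assignment error bounds cheaper to compute by scoring each example once instead of retraining for each partition. This paper determines, up to constant factors, how tight such bounds can be for $k$-nearest neighbor classifiers with fixed odd $k$. Suppose there are $t$ training examples and $w\le t$ working examples, with $w$ large, and suppose the inputs have a density on a Euclidean space. For every such distribution with positive Bayes error, and for every scoring function, the bound exceeds the actual error by $\Omega(w/t+1/\sqrt w)$ with probability arbitrarily close to its confidence level. If scores may be attached to sets of up to $d$ examples, for fixed $d$, then the limit becomes $(w/t)^d+1/\sqrt w$. These limits hold even for filters designed with knowledge of the distribution, and explicit distribution-free filters attain them. So the best rate over working set sizes is $t^{-d/(2d+1)}$, which is $t^{-1/3}$ for ordinary scoring functions.

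**Keywords:** error bound, transduction, nearest neighbor, permutation test, lower bound

## 1. Introduction

The worst likely assignment bound of Bax and Callejas (2008) validates a classifier on working examples whose inputs are known. A filter examines each assignment of labels to those examples and rejects it if it makes the actual partition into training and working sets look unusual. The largest error among the surviving assignments is the bound. The most direct filters retrain the classifier on many partitions, which is expensive.

Virtual partitions avoid the retraining. Each example in the pooled data receives one score, and the filter asks whether the working set holds too much of the total. Every virtual partition filter that Bax and Callejas construct has this form, including the leave-one-out filter behind their polynomial-time algorithm for 1-nearest neighbor classifiers. In most of their tests these filters give weaker bounds than retraining does. They ask for better virtual partition filters and for an analysis of how the two set sizes influence the bounds.

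This paper shows how much improvement is possible for $k$-nearest neighbor classifiers. Call the bound minus the actual error the *margin*. Say that a filter has *order* $d$ if its statistics are polynomials of degree at most $d$ in the indicators of membership in the working set. A sum of scores has order one. For fixed $k$ and $d$, for large $w\le t$, and for each noisy distribution with an input density, we prove that the best margin of a single test of order $d$ is

$$\Theta\left(\left(\frac wt\right)^d+\frac1{\sqrt w}\right).$$

The second term is unavoidable for any bound. The first term is due to the form of the filter. In particular, if $w$ is proportional to $t$, then no such filter has a margin that tends to zero, whatever computation goes into its scores. Combining a fixed number of tests does not help. For 1-nearest neighbor classifiers, the leave-one-out filter already has the best rate among filters of order one.

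Worst likely assignments are closely related to conformal prediction (Vovk et al., 2005). Bax (2015) gives a statistic that improves the bounds in experiments, and he raises the question of best bounds. Li et al. (2012) reduce computation by validating the working set in batches. Rogers and Wagner (1978) and Devroye and Wagner (1979) analyze leave-one-out estimates for local classifiers. The exponents $d/(2d+1)$ appear as upper bounds for the inclusion and exclusion method of Bax et al. (2019), and our matching filters use a similar truncation. The transductive lower bounds of Tolstikhin and Lopez-Paz (2016) concern the error of a learner rather than the margin of a bound. We know of no earlier lower bound for virtual partitions. Our proof uses a weak form of the polynomial restriction lemma of Kabanets et al. (2017). For lower bounds against polynomial threshold tests in a Gaussian testing problem, see Diakonikolas et al. (2025).

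Section 2 sets up notation. Section 3 gives a short lower bound with explicit constants for sums of scores. Section 4 shows that certain biases are nearly invisible to tests of low degree. Section 5 uses those biases to prove the main lower bound. Section 6 constructs matching filters, and Section 7 discusses what remains open.

## 2. Concepts and Notation

There are $t$ training examples and $w\le t$ working examples. Let $n=t+w$ and $\alpha=w/n$. The examples are drawn i.i.d. from a distribution $D$ on $\mathbb R^m\times\{0,1\}$. Throughout, the input has a density $f$. Let $\eta(z)=P[Y=1\mid X=z]$. Call $D$ *noisy* if $P[0<\eta(X)<1]>0$, that is, if the Bayes error is positive. Unless stated otherwise, the classifier takes a majority vote over the $k$ nearest training examples in Euclidean distance, where $k$ is odd.

List the pooled inputs in lexicographic order as $x=(x_1,\dots,x_n)$, with labels $y=(y_1,\dots,y_n)$. Let $\xi_i$ be one if example $i$ is a working example and zero otherwise. Then $\xi$ is uniform over binary vectors with $w$ ones, and it is independent of $(x,y)$. Given $x$, the labels are independent, with means $\eta_i=\eta(x_i)$.

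An *assignment* $a$ gives a label to each working example. Let $y(a)$ be the resulting pooled label vector. Let $E(a)$ be the fraction of working examples on which the classifier disagrees with $a$. The actual labels form the assignment $a^*$.

A *filter* accepts or rejects $a$ as a measurable function of $(x,y(a),\xi,\omega)$, where $\omega$ is a random seed independent of the data. It is *valid for* $D$ at level $\delta\in(0,1)$ if it accepts $a^*$ with probability at least $1-\delta$. Its bound and margin are

$$B=\max\{E(a): a\text{ is accepted}\},\qquad \Delta=B-E(a^*),$$

with $B=0$ if nothing is accepted. Let $\Delta_+=\max(\Delta,0)$.

A *sum filter* computes real scores $s_1,\dots,s_n$ from $(x,y(a))$ and sets $h(\xi)=\sum_i s_i\xi_i$. It accepts if

$$P_{\xi'}[h(\xi')\ge h(\xi)]>\delta, \tag{1}$$

where $\xi'$ is a uniformly random partition. Ties may also be ranked at random. These are the filters of Bax and Callejas (2008, Sections 6.2–6.4). For fixed pooled data, the rejection probability is a nondecreasing function of $h(\xi)$, and its average over partitions is at most $\delta$.

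More generally, a filter has *order $d$ with $J$ tests* if, for each $(x,y(a),\omega)$, its decision is a function of

$$\operatorname{sgn}p_1(\xi),\ \dots,\ \operatorname{sgn}p_J(\xi)\in\{-1,0,1\}$$

for some real polynomials $p_1,\dots,p_J$ of degree at most $d$. The polynomials and the function may depend in any way on $(x,y(a),\omega)$ and on $D,t,w,\delta$.

A sum filter has order one with one test. Permutation tests that count edges between the two sets in a graph on the pooled data (Friedman and Rafsky, 1979) have order two. So do permutation tests based on maximum mean discrepancy (Gretton et al., 2012), even if the kernel is chosen from the pooled data.

## 3. A First Lower Bound

A sum filter must choose its scores without knowing the partition. If half of the pooled labels are ones, then it cannot guard against both a surplus of ones and a surplus of zeros in the working set. Fix an input density, and let $D_q$ be the distribution whose labels equal one with probability $q$, independently of the inputs.

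**Theorem 3.1**

(i) *Let $t=w$. Consider any training procedure that predicts the common training label everywhere when all training labels agree. For every sum filter, at least one of $D_0$ and $D_1$ gives*

$$P[E(a^*)=0\text{ and }B=1]\ge \tfrac12-\delta.$$

(ii) *Let $k=1$, $r\in(0,1]$, and $\epsilon>0$. There is a $q$ with the following property. If $t\to\infty$ with $n$ even and $w/t\to r$, then for every sequence of sum filters,*

$$\max_{D\in\{D_q,D_{1-q}\}}P\left[\Delta\ge \frac{r(1+r)}2-\epsilon\right]\ge\frac12-\delta-o(1).$$

**Proof of Theorem 3.1**

Suppose the training set has $j$ ones, where $|j-t/2|\le w/2$. Draw a *balancing assignment* uniformly from those with $n/2-j$ ones, and let $\pi_j$ be the probability that it is accepted. The pooled label vector is uniform over vectors with $n/2$ ones and is independent of $x$. Given the pooled data, the partition is uniform over those with $j$ ones in the training set. We claim that

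$$\pi_j+\pi_{t-j}\ge1-2\delta. \tag{2}$$

Fix the pooled data. Without replacement, draw a sequence of $w$ examples labeled one and a sequence of $w$ examples labeled zero. Let $W_l$ consist of the first $l$ ones and the first $w-l$ zeros, and let $W_l'$ consist of the other $w$ drawn examples. The total score $h(W_l)+h(W_l')$ does not depend on $l$.

For $l=n/2-j$, the sets $W_l$ and $W_l'$ have the distributions that define $\pi_j$ and $\pi_{t-j}$. Next, draw $L$ independently, distributed as the number of ones in a uniformly random working set. Since $L$ and $w-L$ have the same distribution, each of $W_L$ and $W_L'$ is a uniformly random working set. The totals agree, so

$$\min\{h(W_l),h(W_l')\}\le\max\{h(W_L),h(W_L')\}.$$

Write $\psi(W)$ for the rejection probability when the working set is $W$. Since $\psi$ is nondecreasing in the score,

$$\psi(W_l)+\psi(W_l')\le1+\psi(W_L)+\psi(W_L').$$

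Taking expectations proves Equation (2). Setting $j=0$ proves (i).

For (ii), take $(1-r)/2<q<1/2$. A balancing assignment exists with probability tending to one. The distribution of $j$ under $D_{1-q}$ is that of $t-j$ under $D_q$. By Equation (2), under one of these distributions the balancing assignment is accepted with probability at least $1/2-\delta-o(1)$. By symmetry, it suffices to compute its error under $D_q$.

Two given working inputs share a nearest training example with probability tending to zero, because they are distinct and their nearest neighbor distances tend to zero. By Chebyshev's inequality, the fraction of working inputs classified as one tends to $q$ in probability. The fraction of ones in the balancing assignment tends to

$$q'=q+\frac{(1+r)(1-2q)}{2r},$$

and these ones are placed uniformly at random. So its error tends to $q'(1-q)+(1-q')q$, while $E(a^*)$ tends to $2q(1-q)$. The difference is $(1+r)(1-2q)^2/(2r)$. This approaches $r(1+r)/2$ as $q$ decreases to $(1-r)/2$. ∎

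This argument uses a pair of distributions and a one-sided test. The next two sections remove both restrictions.

## 4. Hiding Parities from Polynomial Tests

Section 4.1 shows that changing one random coordinate seldom changes a polynomial by much relative to its value. Section 4.2 applies this to biased parities. Polynomials on $\{-1,1\}^M$ are taken to be multilinear, and $\partial_i$ denotes a partial derivative.

Lemma 4.1.1 and the first two steps in the proof of Lemma 4.2.1 amount to a weak form of the restriction lemma of Kabanets et al. (2017), which builds on Kane (2014). We include an elementary proof of the form we need. It uses the chain argument of Erdős (1945) and the grouping device of Peres (2004).

### 4.1 Relative Sensitivity

Define

$$\sigma_d(M,\epsilon)=\sup_p P\big[\,|\partial_ip(z)|>\epsilon|p(z)|\,\big],$$

where $p$ has degree at most $d$, and $z\in\{-1,1\}^M$ and $i\in\{1,\dots,M\}$ are independent and uniform. Let $\beta_0=1$ and $\beta_d=\beta_{d-1}/(2d+4)$.

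**Lemma 4.1.1**

*There are constants $A_d$ such that $\sigma_d(M,\epsilon)\le A_d\,\epsilon^{-1}M^{-\beta_d}$ for all $M\ge1$ and $0<\epsilon\le1$.*

**Proof of Lemma 4.1.1**

Use induction on $d$, starting from $\sigma_0=0$. Draw $z$ and $K$ indices $i_1,\dots,i_K$ independently and uniformly. For $U\subseteq\{1,\dots,K\}$, let $\partial_U=\prod_{l\in U}\partial_{i_l}$. Call the draw *regular* if the indices are distinct and

$$|\partial_{i_l}\partial_Up(z)|\le\frac{|\partial_Up(z)|}{6K}\qquad\text{whenever }1\le|U|\le d-1\text{ and }l\notin U.$$

There are at most $K^d$ such conditions. In each, $\partial_Up$ has degree at most $d-1$ and is independent of $(i_l,z)$. So the draw fails to be regular with probability at most

$$K^2/M+K^d\sigma_{d-1}(M,1/(6K)).$$

Consider the subcube through $z$ in which the $K$ selected coordinates vary. For a regular draw and $l\notin V$, chaining the conditions gives

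$$|\partial_V\partial_{i_l}p(z)|\le(6K)^{-|V|}|\partial_{i_l}p(z)|.$$

(The left side is zero if $|V|\ge d$.) By Taylor expansion, every $z'$ in the subcube satisfies

$$|\partial_{i_l}p(z')-\partial_{i_l}p(z)|\le\left[\left(1+\frac1{3K}\right)^K-1\right]|\partial_{i_l}p(z)|\le\frac12|\partial_{i_l}p(z)|.$$

So the subcube is *steady*: each of the $K$ derivatives either vanishes on all of it, or has a constant sign and a magnitude that varies by a factor of at most three.

Steadiness depends only on the indices and on the coordinates of $z$ outside them. Condition on these, and suppose they give a steady subcube. Then $z$ is uniform on it. Order the selected coordinates so that the minimum magnitudes of their derivatives are $b_1\ge\dots\ge b_K$.

Consider coordinate $l$ in this order. If $b_l=0$, then its derivative never exceeds $\epsilon|p(z)|$ in magnitude. Otherwise it can do so only if $|p(z)|<3b_l/\epsilon$. Fix the coordinates after $l$, and orient the first $l$ so that $p$ increases in each. Along a chain in the resulting $l$-dimensional cube, successive values of $p$ differ by at least $2b_l$. So a chain has at most $3/\epsilon+1\le4/\epsilon$ points with $|p|<3b_l/\epsilon$. The cube can be partitioned into $\binom l{\lfloor l/2\rfloor}\le2^l/\sqrt l$ chains, so these points have probability at most $4/(\epsilon\sqrt l)$.

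Average over $l$ and apply the induction hypothesis:

$$\sigma_d(M,\epsilon)\le\frac8{\epsilon\sqrt K}+\frac{K^2}M+6A_{d-1}K^{d+1}M^{-\beta_{d-1}}.$$

Take $K=\lfloor M^{2\beta_d}\rfloor$. Then $K^{d+2}\le M^{\beta_{d-1}}\le M$, so the last two terms sum to at most $(1+6A_{d-1})/K$. The lemma follows with $A_d=\sqrt2\,(9+6A_{d-1})$. ∎

### 4.2 Biased Parities

Let $u$ be a vector of $\pm1$ bits, partitioned into *blocks* $I_j$ of $d+1$ bits each. Let $\chi_j(u)$ be the product of the bits in $I_j$, and let $\lambda_j\in[-1,1]$. Partition the blocks into $M$ *groups*, some of which may be empty. Let $P_0$ be the uniform distribution. For $g\in\{1,\dots,M\}$, let $P_g$ have density

$$\prod_{j\text{ in group }g}(1+\lambda_j\chi_j(u)) \tag{3}$$

with respect to $P_0$. When groups are large, $P_g$ can be very far from $P_0$ in total variation. Even so, for large $M$, tests of degree $d$ miss the bias for most $g$.

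**Lemma 4.2.1**

*There is a constant $C_d$, depending only on $d$, such that every event $\mathcal A$ determined by the signs of $J$ polynomials of degree at most $d$ satisfies*

$$\frac1M\sum_{g=1}^M|P_g(\mathcal A)-P_0(\mathcal A)|\le C_d\,J\,M^{-\beta_d/2}.$$

**Proof of Lemma 4.2.1**

Draw $g$ and $u$ uniformly. Form $u'$ by redrawing the bits of group $g$ uniformly, and form $u''$ by redrawing them from $P_g$. It suffices to show, for each polynomial $p$ of degree at most $d$, that

$$P[\operatorname{sgn}p(u)\ne\operatorname{sgn}p(u'')]\le C_dM^{-\beta_d/2}.$$

Set $\epsilon=M^{-\beta_d/2}$, $\kappa=9^{-d}/8$, and $\rho=4\epsilon^2/\kappa$. We will bound the probability by $\sigma_d(M,\epsilon)/\kappa+6\rho$, which is enough by Lemma 4.1.1. We may assume $\rho\le1/2$.

*Step 1.* Draw independent uniform bit vectors $u^+$ and $u^-$. For $z\in\{-1,1\}^M$, take the bits of each group from $u^+$ or $u^-$ according to the corresponding entry of $z$. The value of $p$ on the result is a polynomial in $z$ of degree at most $d$. Drawing $z$ uniformly and then flipping its entry $g$ produces a pair of bit vectors distributed as $(u,u')$. Hence

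$$P\big[\,|p(u)-p(u')|>2\epsilon|p(u)|\,\big]\le\sigma_d(M,\epsilon). \tag{4}$$

*Step 2.* Condition on $g$ and on the bits outside group $g$. Let $\mu$ and $s^2$ be the conditional mean and variance of $p(u)$. Suppose that $s^2>\rho(\mu^2+s^2)$.

Bonami's lemma states that a polynomial $Z$ of degree at most $d$ in independent uniform bits has $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$ (O'Donnell, 2014, Chapter 9). Apply it to $Z=p(u)-p(u')$, which has $\mathbb EZ^2=2s^2$. The Paley–Zygmund inequality gives $P[Z^2\ge s^2]\ge2\kappa$. Markov's inequality gives $P[p(u)^2>(\mu^2+s^2)/\kappa]\le\kappa$. So, with conditional probability at least $\kappa$,

$$Z^2\ge s^2>4\epsilon^2(\mu^2+s^2)/\kappa\ge4\epsilon^2p(u)^2.$$

By Equation (4), the supposition holds with probability at most $\sigma_d(M,\epsilon)/\kappa$. When it fails, $s^2\le2\rho\mu^2$.

*Step 3.* Under the same conditioning, expand $p-\mu$ in the bits of group $g$, with coefficient $c_S$ for the monomial on set $S$. Then $\sum_Sc_S^2=s^2$. A product of two or more distinct parities $\chi_j$ has degree greater than $2d$, so it is orthogonal to $(p-\mu)^2$. Expanding Equation (3) therefore gives

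$$\mathbb E(p(u'')-\mu)^2=s^2+\sum_{j\text{ in group }g}\lambda_j\sum_Sc_S\,c_{S\triangle I_j}.$$

For each $S$, at most one $j$ has $|S\triangle I_j|\le d$. Otherwise, two sets of size at most $d$ would have a symmetric difference of size $2d+2$. So the contributing pairs $\{S,S\triangle I_j\}$ form a matching, and the double sum is at most $\sum_Sc_S^2$. Thus $\mathbb E(p(u'')-\mu)^2\le2s^2$.

Now suppose $s^2\le2\rho\mu^2$. If $\mu=0$, then $p$ vanishes for all values of the bits in group $g$, and the signs agree. Otherwise, by Chebyshev's inequality, both $p(u)$ and $p(u'')$ have the sign of $\mu$ except with probability at most $3s^2/\mu^2\le6\rho$. ∎

## 5. A Lower Bound for Every Noisy Distribution

Section 5.1 states the bound. Section 5.2 finds many small configurations of inputs that can each carry one parity. Section 5.3 uses them to build a false assignment that the filter accepts.

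### 5.1 Bound

**Theorem 5.1.1**

*Fix an odd $k$, an order $d\ge1$, a noisy distribution $D$ with an input density, and $\gamma\in(0,1)$. Let $b=2/\beta_d$. There are $c>0$ and $w_0$, depending only on $k,d,D,\gamma$, with the following property. For all $t\ge w\ge w_0$, all $J\ge1$, and all $\delta$, every filter of order $d$ with $J$ tests that is valid for $D$ at level $\delta$ has*

$$P\left[\Delta\ge c\left(\frac{\alpha^d}{J^b}+\frac1{\sqrt w}\right)\right]\ge1-\delta-\gamma.$$

The probability cannot be raised above $1-\delta$, since a valid filter may reject everything with probability $\delta$. Some dependence on $J$ is necessary, since $n$ linear tests determine $\xi$ and so can implement any filter, including the one at the end of Section 6.

Noise is also necessary. If labels are a known function of inputs, score one for each label that differs from that function. An assignment with $j$ false labels then has tail probability at most $\alpha^j\le2^{-j}$ in Equation (1). So $\Delta\le\log_2(1/\delta)/w$.

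### 5.2 Sites

Make a template of $Q=2d+2k+1$ distinct points on the first coordinate axis of the cube $[-10,10]^m$:

| Points | Position |
|---|---|
| $v_1,\dots,v_d$ and a set $F$ of $k-1$ points | in $(-1,0)$ |
| $v_0$ | at $0$ |
| $v_0'$ | at $2$ |
| a set $F'$ of $k$ points | in $(2,3)$ |
| $v_1',\dots,v_d'$ | in $(5,6)$ |

Whatever points lie outside the cube, the template has two properties:

1. The $k+d-1$ nearest neighbors of $v_0$ are $F\cup\{v_1,\dots,v_d\}$, and the next one is $v_0'$.
2. The $k$ nearest neighbors of $v_0'$ are $F'$.

Surround the points by disjoint balls of equal radius, small enough that both properties persist when each point moves within its ball. Since $D$ is noisy, there is a $\nu\in(0,1/2]$ such that $\mathcal N=\{z:\nu\le\eta(z)\le1-\nu\}$ has positive probability.

Tile $\mathbb R^m$ with cubes of volume $1/n$, and put a scaled copy of the template in each. Call a cube a *site* if it contains exactly $Q$ inputs, one in each ball, and all of them are in $\mathcal N$. Name the examples in a site after their template points. Call a site *active* if $F$ and $F'$ consist of training examples and each of the $d+1$ pairs $\{v_l,v_l'\}$ contains exactly one working example.

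**Lemma 5.2.1**

*There is a $c_1>0$ such that, as $w\alpha^d\to\infty$ with $w\le t$, the probability of having at least $c_1w\alpha^d$ active sites tends to one.*

**Proof of Lemma 5.2.1**

Let $R$ be the number of sites. Write $(n)_Q=n(n-1)\cdots(n-Q+1)$. A cube $\mathcal C$ with balls $\mathcal B_1,\dots,\mathcal B_Q$ is a site with probability

$$(n)_Q\,\big(1-P[X\in\mathcal C]\big)^{n-Q}\prod_{l=1}^QP[X\in\mathcal B_l\cap\mathcal N].$$

Let $\theta$ be the fraction of the cube's volume in each ball. For almost every $z\in\mathcal N$, the Lebesgue differentiation theorem shows that this probability, for the cube containing $z$, tends to $(\theta f(z))^Qe^{-f(z)}$. The integral of the probability over all $z$ is $\mathbb ER/n$. By Fatou's lemma,

$$\liminf_{n\to\infty}\frac{\mathbb ER}n\ge\int_{\mathcal N}(\theta f(z))^Qe^{-f(z)}\,dz>0.$$

Moving one input changes $R$ by at most two. So, by the bounded differences inequality, there is a $c_0>0$ such that $R\ge c_0n$ with probability tending to one.

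Condition on such an $x$. Each site is active with probability

$$\pi=2^{d+1}\frac{(w)_{d+1}(t)_{d+2k}}{(n)_Q}=(1+o(1))(2\alpha)^{d+1}(1-\alpha)^{d+2k}.$$

Two given sites are both active with probability

$$2^{2d+2}\frac{(w)_{2d+2}(t)_{2d+4k}}{(n)_{2Q}}=(1+o(1))\pi^2.$$

The $o(1)$ terms are uniform over $t\ge w$. Since $\alpha\le1/2$, the mean number $R\pi$ of active sites is at least a constant times $w\alpha^d$. The variance is at most $R\pi+o(R^2\pi^2)$. Chebyshev's inequality gives the lemma. ∎

### 5.3 A False but Likely Assignment

**Proof of Theorem 5.1.1**

It suffices to obtain a constant multiple of the larger of the two terms.

**Case 1: $\alpha^d/J^b\le1/\sqrt w$.** Condition on $x$, $\xi$, the training labels, and $\omega$. Then $B$ is fixed, and $wE(a^*)$ is a sum of independent indicators with variance $\sum_i\xi_i\eta_i(1-\eta_i)$. Since $D$ is noisy, this variance exceeds a positive constant times $w$ with probability tending to one. By the Berry–Esseen theorem,

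$$P[0\le\Delta<c'/\sqrt w]\le\gamma$$

for small enough $c'$ and large enough $w$. Validity gives $P[\Delta<0]\le\delta$, which settles this case.

**Case 2: $\alpha^d/J^b>1/\sqrt w$.** Let $\Sigma$ record $x$, the set of active sites, and all $\xi_i$ for examples outside the pairs of active sites. For active site $j$ and $0\le l\le d$, let $u_{jl}=1$ if $v_l$ is the working member of its pair, and let $u_{jl}=-1$ otherwise. These $d+1$ bits form block $j$, with parity $\chi_j$.

Exchanging the roles within such a pair preserves $\Sigma$ and the working set size. So, given $(\Sigma,y,\omega)$, the bits are independent and uniform. Also, given $\Sigma$, the vector $\xi$ is an affine function of $u$.

Let $M=\lceil(3C_dJ/\gamma)^b\rceil$. Using only $\Sigma$, divide the active sites into $M$ groups whose sizes differ by at most one. Draw a group $g$ uniformly and independently.

*The assignment.* In each site $j$ of group $g$, let $i$ be the working member of $\{v_0,v_0'\}$ and let $i'$ be the training member. Redraw the label of $i$ independently, making it one with probability

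$$\tilde\eta_i=\eta_i-\chi_j\,(y_{i'}-\eta_{i'})\,\eta_i(1-\eta_i)\in[0,1]. \tag{5}$$

Keep the actual labels of all other working examples. Call the result $\tilde a$. The training data and working inputs are unchanged, so $B\ge E(\tilde a)$ whenever $\tilde a$ is accepted.

*The assignment is likely.* For either value of the new label $y_i$, Equation (5) multiplies its original probability by

$$1-\chi_j(y_i-\eta_i)(y_{i'}-\eta_{i'})=1+\lambda_j(y)\chi_j,$$

where

$$\lambda_j(y)=-(y_{v_0}-\eta_{v_0})(y_{v_0'}-\eta_{v_0'}).$$

The key point is that $\lambda_j(y)$ does not depend on which member of the pair is working. Given $(\Sigma,g,\omega)$, the probability that $(y(\tilde a),u)$ takes the value $(y,u)$ is

$$P[y\mid x]\;P_0(u)\prod_{j\text{ in group }g}(1+\lambda_j(y)\chi_j(u)).$$

So $y(\tilde a)$ has the same conditional distribution as $y(a^*)$, and given $y(\tilde a)=y$ the bits follow Equation (3). For fixed $(\Sigma,y,\omega)$, acceptance is determined by the signs of $J$ polynomials of degree at most $d$ in $u$. Apply Lemma 4.2.1 and average over $(\Sigma,y,\omega)$:

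$$P[\tilde a\text{ is accepted}]\ge P[a^*\text{ is accepted}]-C_dJM^{-1/b}\ge1-\delta-\gamma/3. \tag{6}$$

*The assignment has more error.* Write $w(E(\tilde a)-E(a^*))=\sum_jZ_j$, where $Z_j\in\{-1,0,1\}$ is the change in the error indicator of the redrawn example in site $j$. By the template properties, the prediction $G$ for that example uses only examples in its own site. So the $Z_j$ are independent given $(\Sigma,g)$. Given also the bits and the training labels, the mean of $Z_j$ is

$$(1-2G)(\tilde\eta_i-\eta_i)=(2G-1)\,\chi_j\,(y_{i'}-\eta_{i'})\,\eta_i(1-\eta_i).$$

If $i'$ does not vote in $G$, then this averages to zero over $y_{i'}$. That is the case when $v_0'$ is working, because its voters are $F'$. It is also the case when $v_0$ is working and some $v_l$ with $l\ge1$ is training, because then at least $k$ training examples are nearer to $v_0$ than $v_0'$ is.

In the one remaining configuration, all $d+1$ bits equal one. It has probability $2^{-d-1}$, its parity is one, and the voters are $F\cup\{v_0'\}$. The labels in $F$ split evenly with probability at least $\nu^{k-1}$. If they do, then $G=y_{i'}$, and $(2G-1)(y_{i'}-\eta_{i'})$ has mean $2\eta_{i'}(1-\eta_{i'})$. If they do not, then $G$ does not depend on $y_{i'}$, and the mean is zero. Since $\eta(1-\eta)\ge\nu/2$ on $\mathcal N$,

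$$\mathbb E[Z_j\mid\Sigma,g]\ge c_2:=2^{-d-2}\nu^{k+1}.$$

In the present case $w\alpha^d/J^b>\sqrt w$, and $M$ is at most a constant times $J^b$. By Lemma 5.2.1, there is a $c_3>0$ such that, for large $w$, group $g$ has

$$N\ge c_3w\alpha^d/J^b\ge c_3\sqrt w$$

sites, except with probability at most $\gamma/3$. Hoeffding's inequality then gives $\sum_jZ_j\ge c_2N/2$, except with probability at most $\exp(-c_2^2N/8)$. This is at most $\gamma/3$ for large $w$. Together with Equation (6), these bounds show that, with probability at least $1-\delta-\gamma$,

$$\Delta\ge E(\tilde a)-E(a^*)\ge\frac{c_2c_3}2\cdot\frac{\alpha^d}{J^b}.\qquad∎$$

## 6. Matching Filters

Section 6.1 gives a filter of each order. Section 6.2 compares its margin with the lower bounds.

### 6.1 Truncated Leave-One-Out Filter

Let $H=k+d-1$, and let $N_i$ be the $H$ nearest neighbors of example $i$ among the other pooled examples. Fix an assignment. For $U\subseteq N_i$ with $|U|\le d-1$, let $\ell_i(U)$ be one if the $k$ nearest examples in $N_i\setminus U$ misclassify example $i$, and zero otherwise. Define

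$$s_i(\xi)=\sum_{\substack{U\subseteq N_i\\|U|\le d-1}}\ \Big(\sum_{V\subseteq U}(-1)^{|U\setminus V|}\ell_i(V)\Big)\prod_{j\in U}\xi_j,\qquad h(\xi)=\sum_{i=1}^n(\xi_i-\alpha)s_i(\xi).$$

Accept according to Equation (1). This filter has order $d$ with one test, and it does not depend on $D$. It is valid because, for any pooled data, Equation (1) rejects at most a fraction $\delta$ of the partitions. For $k=d=1$, it is the leave-one-out filter of Bax and Callejas.

**Theorem 6.1.1**

*Let $\Gamma=1$ if $k=1$ or $d=1$, and let $\Gamma=3^H+1$ otherwise. For every $D$ with an input density, all $t\ge4H+2$, and all $1\le w\le t$, this filter has*

$$\mathbb E\Delta_+\le2\Gamma\binom Hd\left(\frac w{n-1}\right)^d+\frac C{\sqrt{\delta w}},$$

*where $C$ depends only on $k$ and $d$.*

**Proof of Theorem 6.1.1**

First bound the second moment of $h$ over partitions, for fixed pooled data. The coefficient for $U$ has magnitude at most $2^{|U|}$, so $|s_i|\le3^H$. Also, $\mathbb E|\xi_j-\alpha|=2\alpha(1-\alpha)$. Consider the expected product of terms $i$ and $j$ of $h$.

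There are $(H+1)n$ pairs with $i\in N_j\cup\{j\}$, and each contributes at most $2\alpha9^H$. For any other pair, the set $U=N_i\cup N_j\cup\{j\}$ excludes $i$, and

$$\big|\mathbb E[\xi_i-\alpha\mid\xi_U]\big|=\frac{\big|\sum_{l\in U}(\xi_l-\alpha)\big|}{n-|U|}\le\frac{4H+2}n.$$

Since $s_is_j(\xi_j-\alpha)$ is a function of $\xi_U$, such a pair contributes at most $2\alpha9^H(4H+2)/n$. Hence $\mathbb Eh^2\le C'w$, with $C'=2\cdot9^H(5H+3)$. By Markov's inequality and Equation (1), every accepted assignment has

$$h(\xi)\le\sqrt{C'w/\delta}.$$

Next, let $e_i$ indicate that example $i$ is misclassified by its $k$ nearest training examples other than itself. Let $\hat E$ be the leave-one-out error rate within the training set, which does not depend on the assignment. Then

$$\sum_i(\xi_i-\alpha)e_i=\frac{tw}n\big(E(a)-\hat E\big).$$

Call $i$ *crowded* if $N_i$ contains at least $d$ working examples. By inclusion and exclusion, $s_i(\xi)=e_i$ unless $i$ is crowded.

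In all cases, $|s_i-e_i|\le\Gamma$. For $d=1$, this holds because $s_i=\ell_i(\emptyset)$. For $k=1$, consider the error indicator from using the first training example among the $d-1$ nearest neighbors, or neighbor $d$ if there is none. This indicator has degree at most $d-1$ and agrees with $\ell_i(U)$ when the working neighbors form a set $U$ with $|U|\le d-1$, so it equals $s_i$.

Combining these facts and using $n\le2t$,

$$B\le\hat E+2\sqrt{\frac{C'}{\delta w}}+\frac{n\Gamma}{tw}\sum_{i\text{ crowded}}|\xi_i-\alpha|. \tag{7}$$

Given $x$ and $\xi_i$, example $i$ is crowded with probability at most $\binom Hd(w/(n-1))^d$. So the mean of the last term in Equation (7) is at most the first term in the theorem.

Finally, let $E_{\rm out}$ be the error probability of the trained classifier on a fresh example. The Rogers–Wagner inequality, in the form given by Devroye et al. (1996, Chapter 24), states that $\mathbb E(\hat E-E_{\rm out})^2\le(6k+1)/t$. Given the training set, $wE(a^*)$ is binomial with mean $wE_{\rm out}$. So

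$$\mathbb E(\hat E-E(a^*))^2\le\frac{6k+1}t+\frac1{4w}\le\frac{6k+2}w. \tag{8}$$

Subtract $E(a^*)$ from Equation (7), and take expectations of positive parts. ∎

### 6.2 Optimal Rates

Since $w/(2t)\le\alpha\le w/t$, Theorems 5.1.1 and 6.1.1 match up to constant factors when $k,d,J,\delta$, and $D$ are fixed. The two terms in the margin balance when $w$ is about $t^{2d/(2d+1)}$.

**Corollary 6.2.1**

*Fix $k,d,D,\gamma$ as in Theorem 5.1.1, and fix $J$ and $\delta$. There is a $c'>0$ such that the following hold.*

(i) *For $w_0\le w\le t$, every valid filter of order $d$ with $J$ tests has $\Delta\ge c't^{-d/(2d+1)}$ with probability at least $1-\delta-\gamma$.*

(ii) *For $w=\lceil t^{2d/(2d+1)}\rceil$, the filter of Section 6.1 has $\mathbb E\Delta_+=O(t^{-d/(2d+1)})$.*

(iii) *Suppose the working set is divided in advance into batches with sizes between $w_0$ and $t$. Suppose each batch is pooled separately with the training set and validated by a filter as in (i), at levels that sum to at most $\delta$. Then the size-weighted average of the batch bounds has margin at least $(c'/2)t^{-d/(2d+1)}$ with probability at least $1-3\delta-2\gamma$.*

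**Proof of Corollary 6.2.1**

Part (i) follows from Theorem 5.1.1, because $\max\{(w/t)^d,w^{-1/2}\}\ge t^{-d/(2d+1)}$. Part (ii) follows from Theorem 6.1.1.

For (iii), all batch margins are nonnegative with probability at least $1-\delta$. By (i), the batches with margin below $c't^{-d/(2d+1)}$ have expected total weight at most $\delta+\gamma$. By Markov's inequality, that weight exceeds one half with probability at most $2(\delta+\gamma)$. ∎

For 1-nearest neighbor classifiers, the comparison among sum filters has explicit constants. Fix $\delta<1/2$, and let $t\to\infty$ with $n$ even and $w/t\to r\in(0,1]$. By Theorem 3.1, every sum filter has

$$\sup_D\mathbb E\Delta_+\ge\frac{(1-2\delta)\,r(1+r)}4-o(1).$$

By Theorem 6.1.1, the leave-one-out filter has $\sup_D\mathbb E\Delta_+\le2r/(1+r)+o(1)$. So, asymptotically, no scoring function improves on it in the worst case by a factor of more than $8/((1-2\delta)(1+r)^2)$.

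Without a limit on the order, the term $(w/t)^d$ disappears. By Equation (8), the filter that accepts when $E(a)\le\hat E+\sqrt{(6k+2)/(\delta w)}$ is valid. It has $\mathbb E\Delta_+=O(w^{-1/2})$ for fixed $k$ and $\delta$.

## 7. Discussion

For nearest neighbor classifiers on noisy data, the order of a filter sets the best possible rate for its margin. A working example whose $d$ nearest neighbors are also working examples is classified using a more distant example. That event involves $d+1$ membership indicators. A false assignment can exploit it while leaving the pooled data, and the joint distribution of any $d$ indicators with the pooled data, distributed exactly as before. Choosing better scores can change the constant in the margin, but only a higher order or many tests can change the rate.

Theorem 5.1.1 requires large working sets, and its constants are far from optimal. Theorem 3.1(i) applies to data sets of every size with $t=w$. The lower bounds do not cover filters that retrain for each partition or the statistic of Bax (2015), since these need not have bounded order.

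Some questions remain open:

1. What is the exact minimax margin of sum filters for 1-nearest neighbor classifiers when $w/t\to r$?
2. How fast must $d$ grow to give margin $O(t^{-1/2})$ when $w=t$? The factor $\alpha^d$ suggests logarithmic growth, but our constants deteriorate too quickly in $d$ to prove that it is necessary.
3. How many linear tests are needed for margin $O(t^{-1/2})$ when $w=t$? Theorem 5.1.1 shows that a positive power of $t$ is necessary, and $n$ tests suffice.
4. Which other training procedures have a lower bound like Theorem 5.1.1 for every noisy distribution?
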